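# Accelerated Jacobi Subspace Methods for Semidefinite and Nuclear Norm Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper proves that convex trace regression over the positive semidefinite cone, or with a nuclear norm penalty, can be solved globally at the rate of accelerated coordinate descent, with no eigendecomposition larger than $2\times2$. For $N$ rank-one measurements of an $n\times n$ matrix, a step costs $\widetilde O(N+n)$ operations and $\widetilde O(n^2+n\sqrt\kappa)$ steps suffice. The condition number $\kappa$ is formed from the trace of the Hessian, as for unconstrained coordinate descent in dimension $n^2$. Running times of this kind normally require a separable regularizer. We obtain them by taking coordinates in the eigenbasis of the current iterate, and by sampling so that second-order errors cannot accumulate in any one direction. An entropic version adapts to low rank. For isotropic data with $\widetilde O(nr)$ measurements and a solution of rank $r$, it improves the accuracy-dependent cost of accelerated gradient methods by a factor $n/r$, up to logarithms.

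## 1 Introduction

This paper develops globally convergent randomized subspace methods for

$$F^*:=\min_{X\succeq0}F(X),\qquad F(X):=f(X)+\operatorname{Tr}\psi(X),\qquad f(X):=\ell(\mathcal AX)+\langle C,X\rangle. \tag{1}$$

Here $X$ and $C$ are symmetric $n\times n$ matrices, and $(\mathcal AX)_p=a_p^\top Xb_p$ for $p\in[N]$. The loss $\ell$ is convex with a $1$-Lipschitz gradient, and its value and gradient cost $O(N)$ operations. The scalar regularizer $\psi$ is convex and may vanish. Problem (1) covers trace regression, lifted phase retrieval and metric learning. After a standard lift it also covers nuclear norm regularization and matrix completion. The data enter our bounds through

$$M:=\frac12\sum_{p=1}^N\left(\|b_p\|^2a_pa_p^\top+\|a_p\|^2b_pb_p^\top\right). \tag{2}$$

The trace of the Hessian bound $\mathcal A^*\mathcal A$ lies between $\frac12\operatorname{Tr}M$ and $\operatorname{Tr}M$.

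Euclidean coordinate descent beats gradient descent because its complexity depends on average curvature rather than maximal curvature. With Hessian bound $H$ and strong convexity $\mu$ in dimension $d$, the accelerated method takes $\widetilde O(\sqrt{d\operatorname{Tr}H/\mu})$ steps (Nesterov, 2012; Lee & Sidford, 2013). Coordinate methods extend to separable regularizers (Fercoq & Richtárik, 2015), but the semidefinite constraint and the nuclear norm are not separable. The variance-reduced method of Hanzely et al. (2020) does accept them. However, it calls the full proximal map at every step, and with uniform sampling its rate depends on $\lambda_{\max}(H)$.

Riemannian subspace methods avoid such expensive maps (Gutman & Ho-Nguyen, 2023). Darmwal & Rajawat (2023) prove linear rates on the positive definite manifold for geodesically strongly convex objectives, whose minimizers have full rank. Our starting point is *Randomized Subspace Methods for Optimization on Fixed-Rank Matrix Manifolds*, cited below as [RSM]. It selects subspaces from the spectral decomposition of the iterate and maintains that decomposition by $2\times2$ diagonalizations. Its trace regression experiments favor this scheme over full gradients, while its theory gives approximate stationarity. This leaves open whether such steps can reach a global optimum provably faster than full gradient methods. We show that they can.

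**Theorem 1.1** (Main Result). *Suppose that (1) has a minimizer $X^*$. Let $\mu\ge0$, $\epsilon>0$ and $\delta\in(0,1)$, and assume one of the following for a known $R>0$:*

1. *$\psi(x)=\mu x^2/2$ and $\|X^*\|_F\le R$. In this case set $\kappa:=\operatorname{Tr}M/(\mu+\epsilon/R^2)$.*
2. *$\psi(x)=\mu x\log x$ and $\operatorname{Tr}X^*\le R$. In this case set $\kappa:=R\|M\|/(\mu+\epsilon/R)$.*

*There is a randomized algorithm that, with probability at least $1-\delta$, returns $X\succeq0$ with $F(X)\le F^*+\epsilon$ in*

$$\widetilde O\left((N+n)\left(n^2+n\sqrt\kappa\right)\right)$$

*operations and $\widetilde O((N+n)n)$ storage. It decomposes no matrix larger than $2\times2$.*

Both cases include the unregularized problem $\mu=0$. No eigenvalue gap, strict complementarity or warm start is needed.

Two ideas drive the proof. First (*separability in a moving basis*), the Hessian of a spectral barrier is diagonal in the coordinates of [RSM]. A random coordinate step can therefore follow a Newton-type direction in expectation. Second (*control of curvature by sampling*), we sample coordinates with large gradient entries more often and take shorter steps along them. The second-order error is then bounded in the semidefinite order. As a result the iterates need not stay near a central path, and the barrier parameter can be halved at once instead of being reduced by factors $1-1/\sqrt n$.

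Several ingredients are borrowed. Kotłowski & Neu (2019) sample pairs of eigenvectors in log-determinant mirror descent for bandit PCA. Mixtures of uniform and squared-entry sampling appear in the short-step methods of Cohen et al. (2019) and Song & Zhang (2026). Our sampler adapts the tree descent, rejection step and coupling argument of van den Brand et al. (2021) and Song & Zhang (2026) to a rotating basis. Our outer loop is a variant of the contracting proximal method of Doikov & Nesterov (2020). The main new ingredient is the drift inequality of Lemma 3.1.

Section 2 fixes notation and the geometry. Section 3 presents the basic method and its linear rate, and Section 4 implements its steps. Section 5 accelerates it and treats rectangular matrices. Section 6 compares operation counts. The proofs are in the appendices.

## 2 Preliminaries: Spectral Barriers

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. We count exact real operations, with square roots, logarithms and uniform random numbers at unit cost. The notation $\widetilde O$ hides powers of the logarithms of $n$, $N$, $1/\epsilon$, $1/\delta$ and the magnitudes of the input, such as $R^{\pm1}$, $\mu$, $\operatorname{Tr}M$ and $\|\nabla f(0)\|_F$.

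The basic method allows the following regularizers.

**Assumption 2.1** (Admissible Regularizer). The function $\psi$ is continuous on $[0,\infty)$, and $\psi,\psi',\psi''$ can be evaluated at unit cost. For $x>0$,

$$\psi'(x)=c_0+c_1x+\int\left(\frac1{1+s}-\frac1{x+s}\right)d\nu(s),\qquad \psi''(x)\ge\frac1{\alpha+\beta x}. \tag{3}$$

Here $c_1\ge0$, the measure $\nu\ge0$ on $[0,\infty)$ satisfies $\int(1+s)^{-2}d\nu<\infty$, and $\alpha,\beta\ge0$ are known and not both zero.

The first condition is Löwner's representation of an operator monotone function. For $\mu>0$, the function $\mu x^2/2$ is admissible with $\nu=0$ and $(\alpha,\beta)=(1/\mu,0)$. The function $\mu x\log x$ is admissible with $d\nu=\mu\,ds$ and $(\alpha,\beta)=(0,1/\mu)$.

The function $\operatorname{Tr}\psi(X)$ is convex with gradient $\psi'(X)$. Its Bregman divergence is

$$\mathcal D_\psi(Y,X):=\operatorname{Tr}\psi(Y)-\operatorname{Tr}\psi(X)-\langle\psi'(X),Y-X\rangle\ge0.$$

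For $\tau,\sigma>0$, define

$$\phi(x):=\psi(x)+\tau\left(\frac x\sigma-\log x\right),\qquad h(x,y):=\frac{\phi'(x)-\phi'(y)}{x-y},\qquad h(x,x):=\phi''(x).$$

Given a spectral decomposition $X=U\operatorname{Diag}(\lambda)U^\top\succ0$ with eigenvectors $u_i$, define for $(i,j)\in[n]^2$

$$E_{ij}:=\tfrac12(u_iu_j^\top+u_ju_i^\top),\qquad h_{ij}:=h(\lambda_i,\lambda_j),$$

$$L_{ij}:=\frac12\sum_{p=1}^N\left[(a_p^\top u_i)^2(b_p^\top u_j)^2+(b_p^\top u_i)^2(a_p^\top u_j)^2\right].$$

The lines $\operatorname{Span}(E_{ij})$ are the images of the horizontal subspaces of [RSM, Prop. 5.3] at full rank.

**Lemma 2.2** (Separability in the Eigenbasis; proof in Appendix A).

1. *The derivative $\mathcal H$ of $X\mapsto\phi'(X)$ is self-adjoint, and $\mathcal HE_{ij}=h_{ij}E_{ij}$.*
2. *$h(x,y)\ge\tau/(xy)$ and $h(x,y)\ge1/(\alpha+\beta(x+y)/2)$.*
3. *If $x'\in[x,2x]$ and $y'\in[y,2y]$, then $h(x,y)/4\le h(x',y')\le h(x,y)$.*
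4. *$f(X+tE_{ij})\le f(X)+t\langle\nabla f(X),E_{ij}\rangle+L_{ij}t^2/2$, and $\sum_jL_{ij}=u_i^\top Mu_i$.*

## 3 Jacobi Subspace Descent

Throughout Sections 3 and 4, Assumption 2.1 holds and (1) has a minimizer with $\operatorname{Tr}X^*\le\rho$ for a known $\rho>0$. A *state* is a triple $(U,\lambda,\tau)$. At each state define

$$G:=U^\top\big(\nabla f(X)+\phi'(X)\big)U,\qquad \chi_{ij}:=\frac{G_{ij}^2}{\tau h_{ij}},\qquad \chi:=\sum_{i,j}\chi_{ij},$$

$$q_{ij}:=1+\left(\alpha+\beta\,\frac{\lambda_i+\lambda_j}2\right)L_{ij}+n\chi_{ij},\qquad q_*:=\frac1{16},\qquad Q:=q_*+\sum_{i,j}q_{ij}. \tag{4}$$

The first two terms of $q_{ij}$ are the usual importance weights. The third controls the curvature of the barrier. The matrix $G$ is not formed during the iterations.

---

**Algorithm 1** Jacobi Subspace Descent

**Input:** Trace bound $\rho$, integer $K\ge1$.

Set $\sigma:=\rho/n$, $U:=I$, $X:=X_0:=\sigma I$ and $\tau:=\tau_0:=\sigma\|\nabla F(X_0)\|_F$. If $\tau_0=0$, return $X_0$.

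**repeat**

- Draw $e\in[n]^2\cup\{*\}$ with probability $q_e/Q$.
- If $e=*$, replace $\tau$ by $\tau/2$.
- If $e=(i,j)$, replace $X$ by $X+t_{ij}E_{ij}$, where $t_{ij}:=-G_{ij}/(4h_{ij}q_{ij})$, and update $(U,\lambda)$.

**until** $*$ has been drawn $K$ times.

**Output:** $X$.

---

For the analysis, fix $Y:=(1-2^{-K})X^*+2^{-K}X_0$ and define the potential

$$V:=\frac{F(X)-F^*+\mathcal D_\psi(Y,X)}\tau+\operatorname{Tr}(X^{-1}Y)+\frac{\operatorname{Tr}X}\sigma. \tag{5}$$

Each term is nonnegative. Adding an objective gap to a distance is standard for coordinate descent (Lu & Xiao, 2015). Here we do so for the barrier problem, and the two $\log\det X$ terms cancel.

**Lemma 3.1** (Drift Inequality; proof in Appendix B). *Every step of Algorithm 1 preserves $X\succ0$. Initially $V\le4n$. At every state before termination, the next potential $V_+$ satisfies*

$$Q\cdot\mathbb E[V_+-V\mid U,\lambda,\tau]\le n-\frac V{16}-\frac\chi8 .$$

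**Theorem 3.2** (Global Linear Convergence; proof in Appendix B). *Let $\kappa_0:=\alpha\operatorname{Tr}M+\beta\rho\|M\|$, and let $T$ be the number of steps of Algorithm 1. Then*

$$\mathbb E[T]\le320K(n^2+\kappa_0),\qquad \mathbb E[F(X_T)-F^*]\le40K2^{-K}\rho\|\nabla F(X_0)\|_F.$$

*For any $v>0$, with probability at least $1-20nK/v$, all eigenvalues of all iterates lie in $[2^{-K}\sigma/v,\ \sigma v]$.*

The proof uses the data only through Lemma 2.2(4). It therefore also applies to arbitrary symmetric measurements $\langle A_p,X\rangle$, with $L_{ij}=\sum_p(u_i^\top A_pu_j)^2$ and $M=\sum_pA_p^2$. The rank-one structure is needed only to make the steps cheap.

## 4 Efficient Implementation

Proofs for this section are in Appendix C.

### 4.1 Update Formulas

Let $A$ be the $(2N+n)\times n$ matrix whose rows are all $a_p$, then all $b_p$, then the standard basis vectors $e_k$. Let $B$ have as rows all $b_p$, then all $a_p$, then the vectors $Ce_k$. With $y:=(\frac12\nabla\ell(\mathcal AX),\frac12\nabla\ell(\mathcal AX),\mathbf 1_n)$, we have

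$$G=(AU)^\top\operatorname{Diag}(y)(BU)+\operatorname{Diag}(\phi'(\lambda)). \tag{6}$$

We store $\lambda$, $AU$, $BU$, $\mathcal AX$, $y$ and the numbers $m_i:=u_i^\top Mu_i$. The last $n$ rows of $AU$ are $U$ itself.

**Proposition 4.1** (Update Complexity). *Given $(i,j)$, we can compute $G_{ij}$ and $q_{ij}$, take the step, and update all stored data with $O(N+n)$ operations and at most one $2\times2$ diagonalization.*

### 4.2 Subspace Selection

The remaining task is to sample from (4), although every entry of $G$ may change at every step.

Fix a binary tree of depth $d:=\lceil\log_2n\rceil$ with leaves $[n]$. Index $i$ has *level* $c$ if $2^c\le\lambda_i<2^{c+1}$. A *cell* is the set of indices of one level below one node of the tree. There are at most $n(d+1)$ nonempty cells.

At the start, draw independent uniform sign vectors $\xi,\zeta\in\{\pm1\}^n$. For every nonempty cell $I$, store $AU\xi_I$ and $BU\zeta_I$, where the subscript sets the entries outside $I$ to zero. By (6), these vectors give $(\xi_I^\top G\zeta_J)^2$, which is an unbiased estimate of the squared norm $\|G_{IJ}\|_F^2$ of a block of $G$.

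The *sketch* consists of $k$ independent copies of this structure, combined by median of means as in Alon et al. (1999). We call it *accurate* at a state if its estimates for all pairs of cells are correct to within a factor $2^{1/(4d+1)}$.

**Proposition 4.2** (Selection Complexity). *Let $\delta'\in(0,1)$. For a suitable $k=O(\log^2(2n)\log(2n/\delta'))$, the following hold.*

1. *At any fixed state, the sketch is accurate with probability at least $1-\delta'$.*
2. *Updating the sketch after a step costs $O(k(d+1)(N+n))$ operations.*
3. *If $\Lambda$ levels are occupied, there is a randomized trial costing $O(k(\Lambda^2+d)(N+n))$ operations with the following property. For every fixed accurate sketch, the trial succeeds with probability at least $1/16$, and conditionally on success it returns $e$ with probability exactly $q_e/Q$.*

**Theorem 4.3** (Complexity of the Basic Method). *With probability at least $1-\delta$, we can find $X\succ0$ with $F(X)\le F^*+\epsilon$ in $\widetilde O((N+n)(n^2+\kappa_0))$ operations and $\widetilde O((N+n)n)$ storage. The hidden factors are polylogarithmic in $n$, $\kappa_0$, $1/\delta$ and $\rho\|\nabla F(X_0)\|_F/\epsilon$.*

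## 5 Acceleration and Rectangular Matrices

### 5.1 The Outer Loop

Theorem 4.3 solves any instance with $\kappa_0=\widetilde O(n^2)$ at roughly the cost of forming one dense gradient. We reduce Theorem 1.1 to $\widetilde O(1+\sqrt\kappa/n)$ such instances. For its two cases, define:

| | $\omega(x)$ | $D$ | $\rho$ | $X_0$ |
|---|---|---|---|---|
| Case 1 | $x^2/2$ | $R^2/2$ | $4\sqrt nR$ | $0$ |
| Case 2 | $x\log(nx/R)-x+R/n$ | $R(1+\log n)$ | $16D$ | $(R/n)I$ |

Let $\Omega:=\operatorname{Tr}\omega$. In both cases $\Omega\ge0$, $\Omega(X_0)=0$ and $\Omega(X^*)\le D$. After moving an affine term into $f$, we may assume $F=f+\mu\Omega$. Write $f_X$ for the linearization of $f$ at $X$. In this section and Appendix D, subscripts count outer iterations.

---

**Algorithm 2** Accelerated Jacobi Subspace Descent

Set $\theta:=n/(2n+\sqrt\kappa)$ and $\gamma_k:=(1-\theta)^k(\epsilon+2\rho\|\nabla f(X_0)\|_F)/D$.

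Set $\Theta_0:=f_{X_0}+(\mu+\gamma_0)\Omega$, $\epsilon':=\theta\epsilon/6$ and $\eta:=\epsilon'^2/(2\epsilon'+8\rho^2\operatorname{Tr}M)$.

**for** $k=0,1,\dots$ **do**

- If $3\gamma_kD\le\epsilon$, return $X_k$.
- Use Theorem 4.3 with trace bound $\rho$ to find an $\eta$-minimizer $Z_k$, over $Z\succeq0$, of
$$P_k(Z):=(1-\theta)\Theta_k(Z)+\theta\mu\Omega(Z)+f\big((1-\theta)X_k+\theta Z\big).$$
- Set $X_{k+1}:=(1-\theta)X_k+\theta Z_k$ and $\Theta_{k+1}:=(1-\theta)\Theta_k+\theta(f_{X_{k+1}}+\mu\Omega)$.

**end for**

---

Appendix D shows that the trace bound is valid for every subproblem, and that Algorithm 2 has the guarantees of Theorem 1.1.

### 5.2 Nuclear Norm Regularization

For $a_p\in\mathbb R^{n_1}$, $b_p\in\mathbb R^{n_2}$ and $w,\mu\ge0$, consider

$$\min_{W\in\mathbb R^{n_1\times n_2}}\ \ell\big((a_p^\top Wb_p)_{p\in[N]}\big)+w\|W\|_*+\frac\mu2\|W\|_F^2. \tag{7}$$

Let $n:=n_1+n_2$, and form $M$ by (2) from the vectors $(a_p,0)$ and $(0,b_p)$.

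**Corollary 5.1** (Rectangular Matrices; proof in Appendix D). *Suppose that (7) has a minimizer $W^*$. Given $R\ge\|W^*\|_F$, an $\epsilon$-minimizer can be found within the bounds of Theorem 1.1 with $\kappa=\operatorname{Tr}M/(\mu+\epsilon/R^2)$. If $\mu=0$ and $R\ge\|W^*\|_*$, the same holds with $\kappa=\|M\|R^2/\epsilon$.*

## 6 Complexity of Operations

Take $\psi(x)=\mu x^2/2$ with $\mu>0$, let $n\le N\le n^2$, and put $L:=\|\mathcal A\|^2$. The table lists worst-case bounds with classical matrix multiplication and without logarithmic factors.

| Method | Operations | Decompositions |
|---|---|---|
| Accelerated projected gradient | $Nn^2+Nn^2\sqrt{L/\mu}$ | $n\times n$ |
| Hanzely et al. (2020), uniform sampling, projections not charged | $Nn^2+Nn^2\sqrt{L/\mu}$ | $n\times n$ |
| Katyusha (Allen-Zhu, 2017), projections not charged | $Nn^2+n^2\sqrt{N\operatorname{Tr}M/\mu}$ | $n\times n$ |
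| Theorem 1.1 | $Nn^2+Nn\sqrt{\operatorname{Tr}M/\mu}$ | $2\times2$ |

Since $L\ge\operatorname{Tr}M/(2N)$, our second term is smaller than each of the others by a factor of at least $n/\sqrt{2N}$. Against full gradients the factor is $n\sqrt{L/\operatorname{Tr}M}$, which can be as large as $n$.

Now consider the trace regression problem of [RSM] with normalized data. Let $a_p=b_p$ be independent and uniform on the unit sphere, with $N\ge n$, a least squares loss and $\psi=0$. With high probability $\|M\|=O(N/n)$ (Vershynin, 2018, Thm. 4.6.1). If a minimizer has rank at most $r$ and Frobenius norm at most $R$, then its trace is at most $\sqrt rR$. For $N=\widetilde O(nr)$, case 2 of Theorem 1.1 gives

$$\widetilde O\left(Nn^2+Nnr\cdot R/\sqrt\epsilon\right)$$

operations. The corresponding bounds for the three methods above have an accuracy-dependent term of order at least $Nn^2\cdot R/\sqrt\epsilon$. A Riemannian gradient on the rank-$r$ manifold costs $O(Nnr)$. Thus, apart from the additive term, we obtain a global accelerated rate at the price per iteration of a fixed-rank method.

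Frank–Wolfe methods also avoid full decompositions. They compute extreme eigenvectors, and in general need $O(1/\epsilon)$ iterations, with faster rates under growth conditions (Allen-Zhu et al., 2017; Garber, 2026). Interior point methods such as that of Song & Zhang (2026) depend only logarithmically on conditioning, and are preferable when $\kappa$ is very large.

Our result has three limitations. The inner iterates have full rank, so the storage exceeds the $O(nr)$ needed for an iterate of [RSM]. The sketch contributes several logarithmic factors. Finally, we do not analyze rounding errors.

# Appendix

## A Supplement to Section 2

*Proof of Lemma 2.2.* The function $\phi'$ has the representation (3) with a different constant term and with the measure $\nu_\tau$, obtained from $\nu$ by adding an atom of mass $\tau$ at $0$. Hence

$$\mathcal H\Delta=c_1\Delta+\int(X+sI)^{-1}\Delta(X+sI)^{-1}d\nu_\tau(s),\qquad h(x,y)=c_1+\int\frac{d\nu_\tau(s)}{(x+s)(y+s)}. \tag{8}$$

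These formulas give items 1 and 3, and the first bound of item 2. For the second bound, $h(x,y)$ is the average of $\phi''\ge\psi''$ between $x$ and $y$. Apply (3) and Jensen's inequality to the convex function $z\mapsto1/(\alpha+\beta z)$.

For item 4, we have

$$(\mathcal AE_{ij})_p=\tfrac12\left[(a_p^\top u_i)(b_p^\top u_j)+(b_p^\top u_i)(a_p^\top u_j)\right],$$

so $\|\mathcal AE_{ij}\|^2\le L_{ij}$. The smoothness of $\ell$ gives the inequality. Summing the definition of $L_{ij}$ over the orthonormal basis $(u_j)$ gives the identity. $\square$

## B Supplement to Section 3

*Proof of Lemma 3.1.* We proceed in five steps.

*1. Initialization.* Since $\operatorname{Tr}X_0=\rho$ and $\operatorname{Tr}X^*\le\rho$,

$$F(X_0)-F^*\le\langle\nabla F(X_0),X_0-X^*\rangle\le2\rho\|\nabla F(X_0)\|_F=2n\tau_0.$$

By convexity, throughout the run,

$$F(Y)-F^*\le2^{-K}\cdot2n\tau_0\le2n\tau,\qquad \operatorname{Tr}Y\le n\sigma. \tag{9}$$

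Convexity of $f$ also gives, for every $X\succ0$,

$$\langle\nabla F(X),X-Y\rangle\ge F(X)-F(Y)+\mathcal D_\psi(Y,X). \tag{10}$$

At $X=X_0$ the left side is at most $(1-2^{-K})2n\tau_0$. With (9), this shows that the first term of (5) is initially at most $2n$. The other two terms are at most $n$ each, so initially $V\le4n$.

*2. Step lengths.* Definition (4) and Lemma 2.2(2) give

$$\frac{h_{ij}t_{ij}^2}\tau=\frac{\chi_{ij}}{16q_{ij}^2},\qquad \frac{\chi_{ij}}{q_{ij}}\le\frac1n,\qquad 1+\frac{L_{ij}}{h_{ij}}\le q_{ij}. \tag{11}$$

Since $q_{ij}^2\ge(1+n\chi_{ij})^2\ge4\chi_{ij}$, we obtain $t_{ij}^2/(\lambda_i\lambda_j)\le h_{ij}t_{ij}^2/\tau\le1/64$. Put $\Delta_{ij}:=t_{ij}E_{ij}$ and $X_s:=X+sI$. For every $s\ge0$, the matrix

$$\Gamma_s:=X_s^{-1/2}\Delta_{ij}X_s^{-1/2}=\frac{t_{ij}}{\sqrt{(\lambda_i+s)(\lambda_j+s)}}E_{ij}$$

has norm at most $1/8$. Taking $s=0$ shows that $X+\Delta_{ij}\succ0$.

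*3. First-order terms.* For fixed $\tau$, expanding (5) gives

$$\tau V(X)=f(X)+\langle\phi'(X),X-Y\rangle+\text{constant}. \tag{12}$$

Let $\mathcal G:=\nabla f(X)+\phi'(X)=\sum_{i,j}G_{ij}E_{ij}$. By Lemma 2.2(1),

$$\tau\nabla V=\mathcal G+\mathcal H(X-Y),\qquad \sum_{i,j}q_{ij}\Delta_{ij}=-\tfrac14\mathcal H^{-1}\mathcal G,\qquad \langle\mathcal G,\mathcal H^{-1}\mathcal G\rangle=\tau\chi.$$

Moreover $\mathcal G=\nabla F(X)+\tau(I/\sigma-X^{-1})$. Thus (10) and (9) imply

$$\frac{\langle\mathcal G,X-Y\rangle}\tau\ge V-\frac{F(Y)-F^*}\tau-\frac{\operatorname{Tr}Y}\sigma-n\ge V-4n.$$

Combining these relations,

$$\sum_{i,j}q_{ij}\langle\nabla V,\Delta_{ij}\rangle\le-\tfrac14(\chi+V-4n). \tag{13}$$

*4. Remainders.* Let $\mathcal R_{ij}:=V(X+\Delta_{ij})-V(X)-\langle\nabla V,\Delta_{ij}\rangle$. We bound the contribution of each part of (12) to $\tau\mathcal R_{ij}$. The function $f$ contributes at most $L_{ij}t_{ij}^2/2$. The linear part of $\phi'$ contributes $c_1\|\Delta_{ij}\|_F^2\le c_1t_{ij}^2$.

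For the integral part of $\phi'$, use $-\langle X_s^{-1},X-Y\rangle=\langle X_s^{-1},Y+sI\rangle-n$. The remainder of the inverse is

$$(X_s+\Delta_{ij})^{-1}-X_s^{-1}+X_s^{-1}\Delta_{ij}X_s^{-1}=X_s^{-1/2}\Gamma_s^2(I+\Gamma_s)^{-1}X_s^{-1/2}\preceq2X_s^{-1/2}\Gamma_s^2X_s^{-1/2}.$$

We have $E_{ij}^2\preceq\frac12(u_iu_i^\top+u_ju_j^\top)$, including when $i=j$. Put $z_i:=u_i^\top Yu_i/\lambda_i$, so that $(u_i^\top Yu_i+s)/(\lambda_i+s)\le1+z_i$. The contribution at $s$ is therefore at most

$$\frac{t_{ij}^2\,(2+z_i+z_j)}{(\lambda_i+s)(\lambda_j+s)}.$$

Integrating against $\nu_\tau$, and using (8) and (11), we obtain

$$\tau\mathcal R_{ij}\le t_{ij}^2\left[\tfrac12L_{ij}+h_{ij}(2+z_i+z_j)\right]\le h_{ij}t_{ij}^2\,(2q_{ij}+z_i+z_j).$$

The first two relations in (11) now give

$$q_{ij}\mathcal R_{ij}\le\frac{\chi_{ij}}8+\frac{z_i+z_j}{16n}.$$

This is where the third term of (4) is needed: the coefficient of $z_i+z_j$ is the same for all pairs. Since $\sum_iz_i=\operatorname{Tr}(X^{-1}Y)\le V$,

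$$\sum_{i,j}q_{ij}\mathcal R_{ij}\le\tfrac18(\chi+V). \tag{14}$$

*5. Halving.* Halving $\tau$ at most doubles $V$. So the outcome $*$ contributes at most $q_*V=V/16$ to $Q\,\mathbb E[V_+-V]$. Adding this to (13) and (14) proves the lemma. $\square$

*Proof of Theorem 3.2.* Let $S\le T$ be a bounded stopping time. Only finitely many states are reachable by time $S$, so all expectations below are finite. Step $t$ is a halving with conditional probability $1/(16Q_t)$. Hence

$$\mathbb E\sum_{t<S}\frac1{Q_t}\le16K. \tag{15}$$

Summing Lemma 3.1 over $t<S$ gives

$$\mathbb E[V_S]+\mathbb E\sum_{t<S}\frac{V_t/16+\chi_t/8}{Q_t}\le4n+16nK\le20nK. \tag{16}$$

By the symmetry of $L_{ij}$, Lemma 2.2(4) and $\operatorname{Tr}X\le\sigma V$,

$$Q=\tfrac1{16}+n^2+\alpha\operatorname{Tr}M+\beta\langle M,X\rangle+n\chi\le2n^2+\alpha\operatorname{Tr}M+\beta\sigma\|M\|V+n\chi.$$

Write $S=\sum_{t<S}Q_t/Q_t$ and apply (15) and (16):

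$$\mathbb E[S]\le16K(2n^2+\alpha\operatorname{Tr}M)+320K\beta\rho\|M\|+160Kn^2\le320K(n^2+\kappa_0).$$

Taking $S=\min(T,m)$ and letting $m\to\infty$ proves the first claim.

By (16), the sum of $V_t$ over all halving steps has expectation at most $20nK$. The last step is a halving. It leaves $X$ unchanged and starts from $\tau=2^{1-K}\tau_0$. Since $F-F^*\le\tau V$ and $n\tau_0=\rho\|\nabla F(X_0)\|_F$, the second claim follows.

Finally, stop also when $V$ first exceeds $v$. Then (16) gives $\Pr(\max_tV_t>v)\le20nK/v$. Because $Y\succeq2^{-K}\sigma I$, definition (5) gives $V\ge2^{-K}\sigma/\lambda_{\min}(X)$ and $V\ge\lambda_{\max}(X)/\sigma$. This proves the last claim. $\square$

## C Supplement to Section 4

*Proof of Proposition 4.1.* Let $B_p$ be row $p$ of $B$. Then

$$L_{ij}=\frac12\sum_{p\le2N}(AU)_{pi}^2(BU)_{pj}^2,\qquad m_i=\frac12\sum_{p\le2N}(AU)_{pi}^2\|B_p\|^2. \tag{17}$$

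Together with (6), these formulas give $G_{ij}$, $q_{ij}$ and $t_{ij}$ in $O(N+n)$ operations. Columns $i$ and $j$ of $AU$ also give $\mathcal AE_{ij}$, so we can update $\mathcal AX$ and $y$ at the same cost.

If $i=j$, add $t_{ii}$ to $\lambda_i$. Otherwise diagonalize

$$\begin{bmatrix}\lambda_i&t_{ij}/2\\ t_{ij}/2&\lambda_j\end{bmatrix}.$$

Its eigenvalues replace $\lambda_i$ and $\lambda_j$, and its eigenvector matrix multiplies columns $i,j$ of $AU$ and $BU$. Then recompute $m_i$ and $m_j$ by (17). $\square$

*Proof of Proposition 4.2.* We prove the items in order.

1. We have $\mathbb E(\xi_I^\top G\zeta_J)^2=\|G_{IJ}\|_F^2$. The fourth moment bound for Rademacher sums, applied first to $\xi$ and then to $\zeta$, gives $\mathbb E(\xi_I^\top G\zeta_J)^4\le9\|G_{IJ}\|_F^4$. By Chebyshev's inequality, a mean of $O((d+1)^2)$ copies has the required accuracy with probability $3/4$. Take the median of $O(\log(2n/\delta'))$ such means, and a union bound over at most $n^2(d+1)^2$ pairs of cells.

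2. A step changes the columns and levels of at most two indices, and each index lies in at most $d+1$ cells. Subtract their old contributions and add their new ones. A halving changes no stored vector.

3. Split the weights (4) into four components: the outcome $*$, the uniform term, the term containing $L_{ij}$, and the term $n\chi_{ij}$. The first two are sampled directly.

The third component has total mass $\sum_i(\alpha+\beta\lambda_i)m_i$. To sample it, draw $i$ proportionally to $(\alpha+\beta\lambda_i)m_i$. Then draw $p\le2N$ proportionally to $(AU)_{pi}^2\|B_p\|^2$, and $j$ proportionally to $(BU)_{pj}^2$. Swap $i$ and $j$ with probability $1/2$. By (17), this is exact and costs $O(N+n)$.

For the fourth component, note from (6) that each block estimate costs $O(k(N+n))$. For levels $c,c'$, let $g_{cc'}$ be the estimate for the corresponding pair of root cells. Give this pair the mass

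$$\frac{8n\,g_{cc'}}{\tau\,h(2^c,2^{c'})}.$$

From a chosen pair, descend the row tree and then the column tree, choosing each child proportionally to its block estimate. Let $\widehat q_{ij}$ be the mass of the root pair times the product of the branch probabilities leading to $(i,j)$.

With exact estimates, $g_{cc'}$ times this product would telescope to $G_{ij}^2$. There are at most $2d$ branchings, each involving two factors of error, and one further factor at the root. So with an accurate sketch the same product lies in $[G_{ij}^2/2,\,2G_{ij}^2]$. Lemma 2.2(3) then gives

$$n\chi_{ij}\le\widehat q_{ij}\le16\,n\chi_{ij}.$$

A trial chooses among the first three components and the root pairs proportionally to their masses, and samples as above. An outcome from the first three components is always accepted. For an outcome from a root pair, compute $\chi_{ij}$ exactly and accept with probability $\min\{1,n\chi_{ij}/\widehat q_{ij}\}$. With an accurate sketch, the accepted mass of each outcome $e$ is exactly $q_e$, and the total proposed mass is at most $16Q$. $\square$

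*Proof of Theorem 4.3.* Choose the least $K\ge1$ with $40K2^{-K}\rho\|\nabla F(X_0)\|_F\le\epsilon/10$. Put

$$v:=200nK,\qquad \bar T:=\lceil3200K(n^2+\kappa_0)\rceil,\qquad \delta':=1/(10\bar T).$$

Run Algorithm 1, drawing each outcome by repeated trials. Abort if an eigenvalue leaves $[2^{-K}\sigma/v,\sigma v]$, if a branch probability is undefined, or if the number of trials exceeds $160\bar T$.

At most $K+2\log_2v+2$ levels are ever occupied. Initialization costs $\widetilde O((N+n)n^2)$. By Propositions 4.1 and 4.2, a run stays within the stated time and storage. The same is true of forming $X$ and evaluating $F(X)$ at the end.

It remains to justify reusing one sketch. Consider an *ideal* run of Algorithm 1 that samples from (4) without the sketch. For each fixed sketch, Proposition 4.2(3) shows that both runs have the same transition law at every state where the sketch is accurate. We can therefore couple them so that the ideal run is independent of the sketch, and the two runs agree until the first inaccurate state or abort.

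Each of the following events has probability at most $1/10$:

- The ideal run takes more than $\bar T$ steps.
- Its output has error greater than $\epsilon$.
- One of its eigenvalues leaves the allowed interval.
- The sketch is inaccurate at one of its first $\bar T$ states.
- More than $160\bar T$ trials are spent on the first $\bar T$ steps before an inaccurate state is reached.

The first three bounds follow from Theorem 3.2 and Markov's inequality. The fourth follows from independence and Proposition 4.2(1). The fifth holds because a step at an accurate state needs at most $16$ trials in expectation.

Thus a run succeeds with probability at least $1/2$. Every accepted step uses the exact value of $t_{ij}$, so every output is feasible. Perform $\lceil\log_2(1/\delta)\rceil$ independent runs and return the output with the smallest objective value. $\square$

## D Supplement to Section 5

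*Proof of Theorem 1.1.* Define $|X|:=\|X\|_F/\sqrt2$ in case 1 and $|X|:=\sqrt{\operatorname{Tr}X}$ in case 2. In both cases $|X^*|\le\sqrt D$ and

$$(|X|-|Z|)^2\le\mathcal D_\omega(X,Z). \tag{18}$$

In case 1 this is the triangle inequality. In case 2, put $a=\operatorname{Tr}X$ and $b=\operatorname{Tr}Z$. Nonnegativity of the quantum relative entropy of $X/a$ and $Z/b$ gives $\mathcal D_\omega(X,Z)\ge a\log(a/b)-a+b$. Then use $\log(a/b)\ge2(1-\sqrt{b/a})$. The case $a=0$ is immediate.

Let $\mathcal K:=\{X\succeq0:|X|\le4\sqrt D\}$. This set is compact and convex, it contains $X_0$ and $X^*$, and its elements have trace at most $\rho$.

By construction, $\Theta_k$ is an affine minorant of $f$ plus $(\mu+\gamma_k)\Omega$. Hence

$$\Theta_k(X^*)\le F^*+\gamma_kD. \tag{19}$$

Since $\theta\le1/2$, every index up to termination satisfies $\gamma_kD\ge\epsilon/6$. Assuming that all calls to Theorem 4.3 succeed, we prove by induction that $X_k\in\mathcal K$ and

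$$e_k:=F(X_k)-\min_{\mathcal K}\Theta_k\le\gamma_kD+\epsilon/6\le2\gamma_kD. \tag{20}$$

For $k=0$ we have $e_0\le2\rho\|\nabla f(X_0)\|_F\le\gamma_0D$. Now assume the claim for $k$.

*1. A one-step inequality.* For $Z\in\mathcal K$, let $X^Z$ and $\Theta^Z$ be the updates that Algorithm 2 would make if $Z_k=Z$. Replacing $f$ by $f_{X^Z}$ in the last term of $P_k$ gives the function $\Theta^Z+(1-\theta)f_{X^Z}(X_k)$. This function agrees with $P_k$ to first order at $Z$. Using $f_{X^Z}\le f$ and the convexity of $\Omega$, we obtain

$$\Theta^Z(Z)\ge P_k(Z)-(1-\theta)f(X_k)\ge F(X^Z)-(1-\theta)e_k. \tag{21}$$

*2. The trace bound is valid.* Let $Z^\circ$ minimize $P_k$ over $\mathcal K$. In case 2 we have $Z^\circ\succ0$, because $\omega'(0^+)=-\infty$. The function $\Theta^{Z^\circ}$ has the same gradient as $P_k$ at $Z^\circ$, and it is affine up to the term $(\mu+\gamma_{k+1})\Omega$. First-order optimality, the analogue of (19) for $\Theta^{Z^\circ}$, and (21) give

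$$\gamma_{k+1}\mathcal D_\omega(X^*,Z^\circ)\le\Theta^{Z^\circ}(X^*)-\Theta^{Z^\circ}(Z^\circ)\le\gamma_{k+1}D+(1-\theta)e_k\le3\gamma_{k+1}D.$$

By (18), $|Z^\circ|\le(1+\sqrt3)\sqrt D<3\sqrt D$. The size constraint in $\mathcal K$ is therefore inactive. So $Z^\circ$ minimizes $P_k$ over the whole cone, its trace is at most $\rho$, and Theorem 4.3 applies.

The output $Z_k$ satisfies

$$\gamma_{k+1}\mathcal D_\omega(Z_k,Z^\circ)\le P_k(Z_k)-P_k(Z^\circ)\le\eta\le\gamma_{k+1}D.$$

By (18) again, $Z_k\in\mathcal K$, and hence $X_{k+1}\in\mathcal K$.

*3. The effect of inexactness.* Put $t:=\epsilon'/(\epsilon'+4\rho^2\operatorname{Tr}M)$, so that $\eta=t\epsilon'/2$. For $Z\in\mathcal K$ we have $\|\mathcal A(Z-Z_k)\|^2\le4\rho^2\operatorname{Tr}M$. The smoothness of $\ell$ and the convexity of $\Theta_{k+1}$ give

$$-\eta\le P_k(Z_k+t(Z-Z_k))-P_k(Z_k)\le t\big(\Theta_{k+1}(Z)-\Theta_{k+1}(Z_k)\big)+2t^2\rho^2\operatorname{Tr}M.$$

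Dividing by $t$ shows that $\min_{\mathcal K}\Theta_{k+1}\ge\Theta_{k+1}(Z_k)-\epsilon'$. With (21), we get $e_{k+1}\le(1-\theta)e_k+\theta\epsilon/6$. This proves (20) for $k+1$.

At termination, (19) and (20) give $F(X_k)\le F^*+3\gamma_kD\le F^*+\epsilon$.

*4. Cost.* There are $\widetilde O(1/\theta)=\widetilde O(1+\sqrt\kappa/n)$ outer iterations. Up to a constant, each $P_k$ has the form (1). Its data are $(\theta a_p,b_p)$, its loss is a translate of $\ell$, and its regularizer is $(\mu+\gamma_{k+1})\omega$. The matrix (2) for this instance is $\theta^2M$. So its parameter $\kappa_0$ equals

$$\frac{\theta^2\operatorname{Tr}M}{\mu+\gamma_{k+1}}\ \text{ in case 1},\qquad \frac{\theta^2\rho\|M\|}{\mu+\gamma_{k+1}}\ \text{ in case 2}.$$

Since $\gamma_{k+1}\ge\epsilon/(6D)$, both are $O(\theta^2\kappa\log^2(2n))=\widetilde O(n^2)$.

Every gradient of $f$ that enters $\nabla P_k(\rho I/n)$ is taken at a positive semidefinite matrix of trace at most $\rho$. Its norm is thus at most $\|\nabla f(0)\|_F+\rho\operatorname{Tr}M$. Consequently $\rho\|\nabla P_k(\rho I/n)\|_F/\eta$ is polynomially bounded in the parameters listed in Section 2.

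Give each call failure probability $\delta$ divided by the number of outer iterations. By Theorem 4.3, each call costs $\widetilde O((N+n)n^2)$. This also covers forming $X_{k+1}$, $\mathcal AX_{k+1}$ and the affine part of $\Theta_{k+1}$. Multiplying by the number of outer iterations and taking a union bound completes the proof. $\square$

*Proof of Corollary 5.1.* We use the lift of Fazel et al. (2001). Let

$$X=\begin{bmatrix}X_1&W\\ W^\top&X_2\end{bmatrix}\succeq0,$$

and let $W=\sum_ks_kv_kz_k^\top$ be a singular value decomposition. Testing $X$ against the vectors $(v_k,-z_k)$ and summing gives $\operatorname{Tr}X\ge2\|W\|_*$. With $J:=\operatorname{Diag}(I,-I)$, the inequality $\langle X,JXJ\rangle\ge0$ gives $\|X\|_F^2\ge4\|W\|_F^2$. Both inequalities are equalities for $X=\sum_ks_k(v_k,z_k)(v_k,z_k)^\top$.

Consider (1) with data $(a_p,0)$ and $(0,b_p)$, with $C=wI/2$, and with $\psi(x)=\mu x^2/8$. By the above, it has the same optimal value as (7). The off-diagonal block of any $\epsilon$-minimizer is an $\epsilon$-minimizer of (7). The lift of $W^*$ is a minimizer with Frobenius norm $2\|W^*\|_F$ and trace $2\|W^*\|_*$. Now apply the two cases of Theorem 1.1. $\square$
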